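\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{prob}{Problem}

\begin{document}
\title{On the Exact Rate--Gain Trade-off in Distributed Least Squares Solvers with Arbitrarily Many Sinusoidal Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang, Zhang, Li, and Wang proposed distributed least squares solvers that reject a known number of sinusoidal measurement disturbances exponentially fast and have a finite $L_2$ gain from unstructured noise. We determine which rates and gains can be combined when the error bound must be linear in the total amplitude of the sinusoids and uniform in their number. If the frequencies have a known lower bound $\omega$, the supremal rate is $\omega$ times an explicit elliptic integral of the gain. A linear distributed solver reaches every smaller rate on any strongly connected weight-balanced digraph. At every larger rate, suitable sets of $k$ frequencies force a transient constant exponential in $k$, even for centralized nonlinear solvers that know the frequencies. If $\omega$ is unknown and the noise term of the bound must not depend on the sinusoids, the supremal rate per unit of $\omega$ follows a second, lower curve. A nonlinear distributed solver with slowly growing memory approaches it. This curve saturates at about $0.290$ instead of $1/2$, and no linear solver attains any rate proportional to an unknown $\omega$.
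\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a network of $N$ nodes that seeks the least squares solution $y^*$ of
\begin{align}\label{eq:main}
z=Hy,
\end{align}
where $H\in\R^{N\times m}$ has full column rank. Each node holds one row of $H$ and measures one entry of $z$. The measurement is corrupted by a sum of sinusoids and by a noise of finite energy. A good solver should remove the sinusoids quickly and amplify the noise little. This paper computes how far these two goals are compatible.

{\em Literature review}: Distributed solvers for \eqref{eq:main} with exact data are well developed; see, e.g., \cite{mou,liu}. Sinusoidal measurement disturbances were treated by Tang, Zhang, Li, and Wang \cite{tang}, who combined primal-dual dynamics with a frequency identifier of the type in \cite{xia}. Their theorems assert exponential convergence to $y^*$ and a finite $L_2$ gain from the noise. Neither the rate nor the gain is quantified, and the number of sinusoids must be known. The revised version of \cite{tang} also uses known bounds on the frequencies and on their separation.

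Other work addresses parts of this question. Li and Weiss \cite{liweiss} regulate a linear plant under Gaussian noise and an unknown number of sinusoids in a known band, with asymptotic guarantees. In \cite{lorenz}, an upper bound on the $L_2$ gain of a distributed estimator is tuned by semidefinite programming. Weighted time averages remove sinusoids without identifying them, with errors that decay faster than any power \cite{das} or like $\exp(-ct^\sigma)$ with $\sigma<1$ \cite{tong}. When all frequencies are at least a known $\omega$, the classical Dolph--Chebyshev window \cite{dolph} of length $t$ gives attenuation of order $e^{-\omega t/2}$. We know of no earlier result that gives the best rate at a prescribed noise gain.

Several of our tools come from elsewhere. The elliptic integral below occurs in the asymptotics of prolate spheroidal functions \cite{slepian}. Schwarz--Christoffel potentials are standard in optimal filter design and uniform approximation \cite{shen,comb}. That fast sinusoids can imitate a slow signal on an interval is known as suboscillation \cite{chremmos}. Lower bounds obtained by disguising noise as a signal that must be treated exactly are familiar from differentiation \cite{levant}. The combination of pairwise linear estimators used in our nonlinear filter comes from \cite{cai,juditsky}.

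{\em Statement of contributions}: We study error bounds that are linear in the total amplitude of the sinusoids and uniform in their number. Let $g$ be the squared $L_2$ gain multiplied by the least eigenvalue of $H^\top H$. We obtain two explicit functions $R_1(g)$ and $R_2(g)$ with the following meaning.
\begin{enumerate}
\item With a known frequency floor $\omega$, the supremal rate is $\omega R_1(g)$. Below it, one linear distributed solver of fixed order handles any number of sinusoids. Above it, the worst sets of $k$ frequencies force every solver to have a transient constant exponential in $k$.
\item With an unknown floor, and a noise term independent of the sinusoids, the supremal rate per unit of $\omega$ is $R_2(g)$. Here $R_2(g)<R_1(g)$ for all $g>1$. Our solver for this case has slowly growing memory.
\item Whatever finite gains are allowed, a solver whose rate is proportional to an unknown floor must be nonlinear, and the constant of proportionality is at most $R_2(2)\approx0.290$.
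\end{enumerate}
The constructions use the graph assumption of \cite{tang}. The lower bounds apply to all deterministic causal solvers, distributed or not. We do not decide whether the suprema are attained.

{\em Organization}: Section \ref{sec:form} defines the performance requirement and the two curves. Section \ref{sec:alg} builds the solvers. Section \ref{sec:sol} proves their guarantees and the matching lower bounds. Section \ref{sec:simu} evaluates the curves for the example of \cite{tang}, and Section \ref{sec:con} concludes. The lemmas are proved in the Appendix.

\section{Problem statement}\label{sec:form}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_2$ for the $L_2$ norm, and $\|\cdot\|_I$ for the $L_2$ norm on an interval $I$. The Fourier transform is $\widehat\mu(\zeta)=\int e^{-\ii\zeta s}\mu(s)\,{\rm d}s$. Positive constants $C$ and $c$ may change from line to line.

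Let $\lambda_h>0$ be the least eigenvalue of $H^\top H$, and let $H^\dagger=(H^\top H)^{-1}H^\top$. For $z\in\R^N$ the target is $y^*=H^\dagger z$. Node $i$ knows the row $H_i$ and observes the $i$th entry of
\begin{align*}
\tilde z(t)=z+\e(t)+w(t),\qquad t\ge0,
\end{align*}
where $w\in L_2$. The nodes communicate over a digraph with weights $a_{ij}\ge0$ and Laplacian $L$.

\begin{ass}\label{ass:graph}
The digraph is strongly connected, and each node has equal weighted in-degree and out-degree.
\end{ass}

\begin{ass}\label{ass:dist}
For some {\em floor} $\omega>0$, the disturbance belongs to the class $\D(\omega)$ of finite sums
\begin{align*}
\e(t)=\sum_{l=1}^k{\rm Re}\,(c_le^{\ii\nu_lt}),\qquad c_l\in\C^N,
\end{align*}
with distinct frequencies $\nu_l\ge\omega$ and arbitrary $k\ge0$.
\end{ass}

The {\em total amplitude} of $\e$ is $A(\e)=\sum_l|c_l|$. We use the same notation for scalar signals.

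A {\em solver} is any map from locally square integrable measurements $\tilde z$ to measurable estimates $x_1,\dots,x_N:[0,\infty)\to\R^m$ such that $x_i(t)$ depends only on the restriction of $\tilde z$ to $[0,t]$. The initial state is regarded as part of the solver. Accordingly, we call a solver {\em linear} if this map is affine.

A solver has {\em performance $(\gamma,r)$ on $\D(\omega)$} if there is a constant $\delta$ with the following property. For each node $i$ and each $w\in L_2$, there is a function $E_w\ge0$ with $\|E_w\|_2^2\le\gamma\|w\|_2^2$ such that
\begin{align}\label{eq:P}
|x_i(t)-y^*|\le E_w(t)+\delta e^{-rt}\big(1+|z|+A(\e)\big)
\end{align}
for all $t\ge0$, $z\in\R^N$, and $\e\in\D(\omega)$. This is the usual split into a noise response and a transient. An exponentially stable linear error system gives such a bound for a fixed set of frequencies. Here the constants must serve the whole class.

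After a change of $\delta$, inequality \eqref{eq:P} implies the weaker requirement
\begin{align}\label{eq:W}
\|x_i-y^*\|_{[\tau,\infty)}\le\sqrt\gamma\,\|w\|_2+\delta e^{-r\tau}\big(1+|z|+A(\e)\big)
\end{align}
for all $i$, $z$, $w$, and $\tau\ge0$. The two conclusions of \cite{tang} are special cases. Setting $w=0$ in \eqref{eq:P} gives exponential convergence. Setting $\tau=0$ in \eqref{eq:W} and squaring gives the finite-gain inequality of \cite{tang} with any coefficient larger than $\gamma$.

\begin{prob}
Given $\gamma$ and $\omega$, find the supremum of the rates $r$ for which some solver has performance $(\gamma,r)$ on $\D(\omega)$. Given $\gamma$ and $\bar\omega$, find the supremum of the numbers $\rho$ for which a single solver has performance $(\gamma,\rho\omega)$ on $\D(\omega)$ for every $\omega\in(0,\bar\omega]$, with $\delta$ allowed to depend on $\omega$.
\end{prob}

The second question models totally unknown frequencies. The number $\bar\omega$ only caps the requested rate, since every finite sum of sinusoids lies in some $\D(\omega)$ with $\omega\le\bar\omega$.

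The answers involve the elliptic integral
\begin{align*}
J(\kappa)=\int_\kappa^1\sqrt{\frac{s^2-\kappa^2}{1-s^2}}\,{\rm d}s,\qquad0\le\kappa\le1,
\end{align*}
which decreases continuously and strictly from $J(0)=1$ to $J(1)=0$. Put
\begin{align*}
g=\lambda_h\gamma,\qquad\kappa_g=\min\big\{1,\max\{0,\,2/g-1\}\big\}.
\end{align*}
For $g>1$, the equation
\begin{align}\label{eq:ag}
J(a)=aJ(\kappa_g/a)
\end{align}
has a unique root $a_g\in(\kappa_g,1)$, because its left side decreases to zero and its right side increases from zero. Set $a_g=1$ for $g\le1$, and define
\begin{align}\label{eq:R}
R_1(g)=\tfrac12J(\kappa_g),\qquad R_2(g)=\tfrac12J(a_g).
\end{align}
Both functions vanish for $g\le1$ and are constant for $g\ge2$. For $g>1$ we have $0<R_2(g)<R_1(g)\le1/2$.

\section{Algorithm Design}\label{sec:alg}

Each node filters its own measurement and passes the result $\bar z_i$ to linear network dynamics. We first tune these dynamics, then construct averaging kernels, and finally assemble the filters.

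\subsection{Distributed solver with filtered measurements}

We use the primal-dual dynamics of \cite{tang}, accelerated and preceded by a first-order lag:
\begin{align}\label{alg:net}
\begin{split}
\dot{\check z}_i&=\alpha(\bar z_i-\check z_i),\\
\dot x_i&=-K\big[H_i^\top(H_ix_i-\check z_i)+(1+\beta)x_{oi}+v_{oi}\big],\\
\dot v_i&=K\beta x_{oi}.
\end{split}
\end{align}
Here $x_{oi}=\sum_ja_{ij}(x_i-x_j)$ and $v_{oi}=\sum_ja_{ij}(v_i-v_j)$. As in \cite{tang}, the parameters may depend on $H$ and on the digraph.

\begin{lem}\label{lem:net}
Let Assumption \ref{ass:graph} hold, and let $\gamma_0>1/\lambda_h$ and $r_0>0$. There are $\alpha,\beta,K>0$ such that, for every initial state and every $z$,
\begin{align*}
\big|x_i(t)-y^*-[G_i*(\bar z-z)](t)\big|\le C(1+|z|)e^{-r_0t}.
\end{align*}
The causal impulse responses $G_i$ satisfy $|G_i(t)|\le Ce^{-r_0t}$ and $\|G_i*d\|_2^2\le\gamma_0\|d\|_2^2$ for all $d\in L_2$. The constant $C$ may depend on the initial state, but not on $z$ or $\bar z$.
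\end{lem}

Without sinusoids, then, every rate is compatible with every $g>1$. The trade-off comes entirely from disturbance rejection.

\subsection{Averaging kernels and hidden disturbances}

A {\em staircase} with $p$ steps is a list $0\le b_1<\omega_1<b_2<\dots<b_p<\omega_p$. Its {\em width} $\kappa$ and its {\em heights} $h_j$ are defined by
\begin{align*}
\Phi(\xi)=\prod_{j=1}^p\left|\frac{\xi^2-b_j^2}{\xi^2-\omega_j^2}\right|^{1/2},\qquad
\kappa=\Phi(0)=\prod_{j=1}^p\frac{b_j}{\omega_j},\qquad
h_j=\sum_{l\le j}\int_{b_l}^{\omega_l}\Phi(\xi)\,{\rm d}\xi.
\end{align*}
For one step, $h_1=\omega_1J(\kappa)$.

Suppose a record on $[-T,T]$ contains disturbances from the classes $\D(\omega_j)$ with amplitudes of order $e^{h_jT}$. The next two lemmas show that $\kappa T$ is a sharp dividing point. Smooth averages over $(-\kappa T,\kappa T)$ can be protected against these disturbances, while any slow signal located after $\kappa T$ can be imitated by them.

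\begin{lem}\label{lem:kernel}
Fix a staircase with $b_1>0$ and a smooth probability density $\phi$ with compact support in $(-\kappa,\kappa)$. For all large $T$ there is a real continuous $\mu$, supported in $[-T,T]$, such that $\int\mu=1$,
\begin{align*}
\|\mu-T^{-1}\phi(\cdot/T)\|_2\le T^{-2},\qquad
|\widehat\mu(\nu)|\le e^{-h_jT}\quad\text{for }\nu\ge\omega_j,\ 1\le j\le p.
\end{align*}
\end{lem}

\begin{lem}\label{lem:hide}
Fix a staircase and a real $\psi\in C_c^\infty(\R)$. If $b_1>0$, assume that $\psi$ is supported in $(\kappa,\infty)$. There is a constant $C$ such that, for every $T\ge1$, some scalar signals $\e_j\in\D(\omega_j)$ satisfy
\begin{align*}
A(\e_j)\le Ce^{h_jT},\qquad\max_{|s|\le T}\Big|\psi(s/T)-\sum_{j=1}^p\e_j(s)\Big|\le\frac CT.
\end{align*}
If $p=1$ and $h_1$ is replaced by any fixed larger number, then $\e_1$ can be chosen with at most $CT$ frequencies.
\end{lem}

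The last lemma supplies the staircases we need. Its second part shows that no pair of floors is harder to serve than a widely separated pair.

\begin{lem}\label{lem:stairs}
(i) Fix $a_1\in[0,1)$ and $a_2,\dots,a_p\in(0,1)$, and let $b_j=a_j\omega_j$. As all ratios $\omega_j/\omega_{j+1}$ tend to zero, $h_j/\omega_j\to J(a_j)\prod_{l>j}a_l$.

(ii) For all $a_1,a_2\in(0,1)$ and $0<\omega_1<\omega_2$, there are $b_1,b_2$ giving a staircase with $\kappa\ge a_1a_2$ and $h_j\ge\omega_j\min\{a_2J(a_1),J(a_2)\}$ for $j=1,2$.
\end{lem}

\subsection{Distributed solvers with disturbance rejection}

We aim at the rate $\rho\omega$. First choose numbers $\kappa_0\in(\kappa_g,1)$ and $h_0>2\rho$ as follows.
\begin{itemize}
\item {\em Known floor, $0<\rho<R_1(g)$.} Take $\kappa_0$ slightly above $\kappa_g$, and put $h_0=J(\kappa_0)$.
\item {\em Unknown floor, $0<\rho<R_2(g)$.} Take $a_2=a_g$ and $a_1$ slightly above $\kappa_g/a_g$. Put $\kappa_0=a_1a_2$ and $h_0=\min\{a_2J(a_1),J(a_2)\}$. Equation \eqref{eq:ag} makes $h_0>2\rho$ possible.
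\end{itemize}
Let $\theta=(1+\kappa_0)/2$, so that $g\theta>1$. Fix $q>1$ with
\begin{align}\label{eq:q}
q<2\theta,\qquad q^2<g\theta,\qquad2q^3\rho\le h_0.
\end{align}
The uniform density on $(\theta/q,\theta)$ has squared $L_2$ norm $q/(\theta(q-1))$. We can therefore fix a smooth probability density $\phi$, compactly supported in this interval, with
\begin{align}\label{eq:phi}
\|\phi\|_2^2\le\frac{q^2}{\theta(q-1)}.
\end{align}

Say that a real continuous kernel $\mu$ {\em serves the floor $\omega$ at time $t$} if it is supported in $[t-t/q,t]$ and
\begin{align}\label{eq:serve}
\int\mu=1,\qquad\|\mu-t^{-1}\phi(\cdot/t)\|_2\le\frac1t,\qquad
\sup_{\nu\ge\omega}|\widehat\mu(\nu)|\le e^{-q^2\rho\omega t}.
\end{align}
These are convex constraints that do not involve the measurements.

The central part of $[t-t/q,t]$ of relative length $\kappa_0$ is $(t-\theta t/q,\ t-(1-\theta)t/q)$. It contains $(\theta t/q,\theta t)$ because $1<q<2\theta$. We may thus apply Lemma \ref{lem:kernel} on this window, with $T=t/(2q)$. By \eqref{eq:q}, any staircase with $\kappa\ge\kappa_0$ and $h_j\ge h_0\omega_j$ yields, for all large $t$, one kernel that serves all its floors $\omega_j$.

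The filters are updated at the times $t_n=t_0q^n$, $n\ge0$, where $t_0\ge1$ will be taken large. Before $t_0$ we set $\bar z_i=0$.

For a known floor, the one-step staircase $(\kappa_0\omega,\omega)$ gives kernels $\mu_n$ serving $\omega$ at time $t_n$. Node $i$ uses
\begin{align}\label{alg:known}
\bar z_i(t)=\int\mu_n(s)\tilde z_i(s)\,{\rm d}s,\qquad t_n\le t<t_{n+1}.
\end{align}
At most $1+\log_q(q/(q-1))$ windows contain any given time. Hence \eqref{alg:known} needs only a fixed number of resettable integrators and one holding register.

For an unknown floor, let $\omega^{(j)}=\bar\omega q^{-j}$ for $j\ge0$. For each $j<l$, Lemma \ref{lem:stairs}(ii) gives kernels $\mu_n^{jl}=\mu_n^{lj}$ that serve both $\omega^{(j)}$ and $\omega^{(l)}$ once $t_n$ is large enough. Put $\mu_n^{jj}=\mu_n^{j,j+1}$. For large $t_0$, there is a nondecreasing sequence of nonnegative integers $M_n\to\infty$ such that all kernels with $j,l\le M_n$ exist at time $t_n$. Node $i$ uses
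\begin{align}\label{alg:unknown}
\bar z_i(t)=\min_{j\le M_n}\ \max_{l\le M_n}\int\mu_n^{jl}(s)\tilde z_i(s)\,{\rm d}s,\qquad t_n\le t<t_{n+1}.
\end{align}

\begin{rem}
Neither filter estimates a frequency or uses the number of sinusoids. Filter \eqref{alg:unknown} needs $O(M_n^2)$ integrators per window, and $M_n$ may grow as slowly as we like. If only floors above some positive number are to be covered, $M_n$ can be held constant.
\end{rem}

\section{Solvability analysis}\label{sec:sol}

We begin with a known floor. Recall that $g=\lambda_h\gamma$.

\begin{thm}\label{thm:known}
Let Assumption \ref{ass:graph} hold, and let $\omega,\gamma,r>0$.

(i) If $r<\omega R_1(g)$, the linear distributed solver \eqref{alg:net}, \eqref{alg:known} can be tuned to have performance $(\gamma,r)$ on $\D(\omega)$ from every initial state of \eqref{alg:net}.

(ii) If $r>\omega R_1(g)$, there are $c>0$ and, for all large $k$, sets $\Omega_k\subset[\omega,\infty)$ of at most $k$ frequencies with the following property. Every solver that satisfies \eqref{eq:W} for all disturbances with frequencies in $\Omega_k$ has $\delta\ge e^{ck}$. In particular, no solver satisfies \eqref{eq:W} or \eqref{eq:P} on $\D(\omega)$.
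\end{thm}

\begin{IEEEproof}
(i) Take $\rho=r/\omega$. By \eqref{eq:q}, we can apply Lemma \ref{lem:net} with $r_0>r$ and $1/\lambda_h<\gamma_0<\gamma\theta/q^2$. Put $\phi_n=t_n^{-1}\phi(\cdot/t_n)$. On $[t_n,t_{n+1})$ define
\begin{align*}
\bar w(t)=\int\phi_n(s)w(s)\,{\rm d}s,\qquad\ell(t)=1/t_n,
\end{align*}
and let both functions vanish before $t_0$. The $\phi_n$ have disjoint supports. The Cauchy--Schwarz inequality and \eqref{eq:phi} give
\begin{align*}
\|\bar w\|_2^2\le\sum_n(q-1)t_n\,\frac{\|\phi\|_2^2}{t_n}\int_{\theta t_n/q}^{\theta t_n}|w|^2\le\frac{q^2}\theta\|w\|_2^2.
\end{align*}
Also $\|\ell\|_2^2=\sum_n(q-1)/t_n=q/t_0$.

For $\mu=\mu_n$ and $t_n\le t<t_{n+1}$, conditions \eqref{eq:serve} imply
\begin{align}\label{eq:onekernel}
\Big|\int\mu\tilde z_i-z_i-\bar w_i(t)\Big|\le\ell(t)\|w_i\|_2+A(\e)e^{-rt}.
\end{align}
Absorbing the interval $[0,t_0)$ into the constant, we obtain for all $t\ge0$
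\begin{align}\label{eq:filter}
|\bar z(t)-z-\bar w(t)|\le\ell(t)\|w\|_2+C\big(|z|+A(\e)\big)e^{-rt}.
\end{align}
Since $r_0>r$, Lemma \ref{lem:net} now gives \eqref{eq:P} with $E_w=|G_i*\bar w|+\|w\|_2\,(|G_i|*\ell)$. By Young's inequality,
\begin{align*}
\|E_w\|_2\le\Big(\sqrt{\gamma_0q^2/\theta}+\sqrt{q/t_0}\int_0^\infty|G_i|\Big)\|w\|_2.
\end{align*}
For large $t_0$ the right side is at most $\sqrt\gamma\,\|w\|_2$.

(ii) We exhibit a long noise pulse that the solver must mistake for a nominal value well after the pulse has ended. The first two steps are stated generally for later use.

{\em Step 1: reduction to scalar signals.} Let $y_0$ be a unit eigenvector of $H^\top H$ for $\lambda_h$. For a scalar signal $u$, let $X[u]=y_0^\top x_1$ be the response to $\tilde z=Hy_0u$. We have $|Hy_0|^2=\lambda_h$ and $H^\dagger Hy_0=y_0$. For scalar $z_0$, $\e$, and $w$, inequality \eqref{eq:W} therefore gives
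\begin{align}\label{eq:scalar}
\|X[z_0+\e+w]-z_0\|_{[\tau,\infty)}\le\sqrt g\,\|w\|_2+C\delta e^{-r\tau}\big(1+|z_0|+A(\e)\big).
\end{align}

{\em Step 2: test signals.} Suppose a staircase and rates $r_1,\dots,r_p$ satisfy
\begin{align}\label{eq:adverse}
h_j<2r_j\ \text{ for all }j,\qquad\text{and either }b_1=0\text{ or }\kappa<\kappa_g.
\end{align}
Choose $0<\vartheta'<\vartheta<1/g$. If $b_1>0$, also require $2\vartheta'-1>\kappa$, which is possible because $\kappa<\kappa_g\le2/g-1$. Let $W:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,\vartheta']$, and equal to $0$ on $[\vartheta,\infty)$. For large $\Theta$, the pulse $w_\Theta(s)=W(s/\Theta)$, $s\ge0$, satisfies $\|w_\Theta\|_2^2\le\vartheta\Theta$.

Fix $Q>1$ with $h_j/2<r_j/Q$ for all $j$, and an integer $n_0$ with
\begin{align}\label{eq:n0}
1-Q^{-n_0}>g\vartheta.
\end{align}
The interval $I=[Q^{-n_0}\Theta,\Theta]$ is the union of the $n_0$ blocks $[t/Q,t]$ with $t=Q^{-n}\Theta$ and $0\le n<n_0$.

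For each block, substitute $s=t(1+\sigma)/2$. Then $w_\Theta(s)-1=W(Q^{-n}(1+\sigma)/2)-1$. This function of $\sigma$ is independent of $\Theta$ and vanishes for $\sigma\le2\vartheta'-1$. Cut it off smoothly outside $[-1,1]$ and apply Lemma \ref{lem:hide} with $T=t/2$. Time shifts preserve frequencies and total amplitude, so we obtain $\e_j\in\D(\omega_j)$ and a signal $w'$ supported in $[0,t]$ with
\begin{align}\label{eq:test}
\begin{gathered}
w_\Theta=1+\sum_j\e_j+w'\quad\text{on }[0,t],\\
\|w'\|_2\le C\Theta^{-1/2},\qquad e^{-r_jt/Q}\big(1+A(\e_j)\big)\le Ce^{-c\Theta}.
\end{gathered}
\end{align}
The signals $\e_j$ and $w'$ depend on the block. The constants depend neither on $\Theta$ nor on the solver.

{\em Step 3: conclusion.} Take $p=1$, $\omega_1=\omega$, and $r_1=r$. If $\kappa_g>0$, take $b_1$ slightly below $\kappa_g\omega$. Otherwise take $b_1=0$. Since $2r>\omega J(\kappa_g)$, condition \eqref{eq:adverse} holds, and it persists if $h_1$ is slightly increased. By the last assertion of Lemma \ref{lem:hide}, all blocks together use at most $C_1\Theta$ frequencies for some constant $C_1$. Put $\Theta=k/C_1$, and let $\Omega_k$ be the set of these frequencies.

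By causality, $X[w_\Theta]=X[1+\e_1+w']$ on $[0,t]$. Apply \eqref{eq:scalar} with $z_0=1$ and $\tau=t/Q$, and sum over the blocks. This gives
\begin{align*}
\|X[w_\Theta]-1\|_I\le C+C\delta e^{-c\Theta}.
\end{align*}
Next apply \eqref{eq:scalar} with $z_0=0$, $\e=0$, and $\tau=Q^{-n_0}\Theta$. This gives
\begin{align*}
\|X[w_\Theta]\|_I\le\sqrt{g\vartheta\Theta}+C\delta e^{-c\Theta}.
\end{align*}
By the triangle inequality,
\begin{align*}
\big(\sqrt{1-Q^{-n_0}}-\sqrt{g\vartheta}\,\big)\sqrt\Theta\le C+C\delta e^{-c\Theta}.
\end{align*}
The left side tends to infinity by \eqref{eq:n0}. Hence $\delta\ge e^{c\Theta}=e^{ck/C_1}$ for all large $k$.
\end{IEEEproof}

\begin{rem}
Part (ii) allows the solver to be designed for $\Omega_k$. It therefore limits every tuning of the known-frequency observer in \cite{tang}, and of the adaptive one as well. Its test signals use only consistent equations, with $z=0$ or $z=Hy_0$.

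For $g>1$ the order of growth in $k$ is sharp. Given $k$ known frequencies $\nu_l\ge\omega$, cascade moving averages of lengths $2\pi/\nu_l$. This filter has gain one and recovers $z$ exactly from $z+\e$ after time $2\pi k/\omega$. With Lemma \ref{lem:net}, it gives \eqref{eq:P} for these frequencies at any rate $r$, with $\delta\le Ce^{2\pi rk/\omega}$. Thus the best $\delta$ for the worst $k$ frequencies is bounded below the curve and is exponential in $k$ above it.
\end{rem}

We turn to an unknown floor. The solver must now distinguish two explanations of its data that involve different floors, which is why two-step staircases determine the answer.

\begin{thm}\label{thm:unknown}
Let Assumption \ref{ass:graph} hold, and let $\bar\omega,\gamma,\rho>0$.

(i) If $\rho<R_2(g)$, the distributed solver \eqref{alg:net}, \eqref{alg:unknown} can be tuned so that, from every initial state of \eqref{alg:net}, it has performance $(\gamma,\rho\omega)$ on $\D(\omega)$ for all $\omega\in(0,\bar\omega]$.

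(ii) If $\rho>R_2(g)$, no solver has performance $(\gamma,\rho\omega)$ on $\D(\omega)$ for all $\omega\in(0,\bar\omega]$.
\end{thm}

\begin{IEEEproof}
(i) Take $r_0>\rho\bar\omega$, and choose $\gamma_0$ and $t_0$ as before. Given $\omega\le\bar\omega$, put $r=\rho\omega$ and choose $j_*$ with $\omega/q<\omega^{(j_*)}\le\omega$. Whenever $M_n\ge j_*$, definition \eqref{alg:unknown} gives
\begin{align*}
\min_{j\le M_n}\int\mu_n^{jj_*}\tilde z_i\ \le\ \bar z_i(t)\ \le\ \max_{l\le M_n}\int\mu_n^{j_*l}\tilde z_i,\qquad t_n\le t<t_{n+1}.
\end{align*}
Every kernel in this display serves $\omega^{(j_*)}$. Since $q^2\rho\omega^{(j_*)}t_n\ge rt$, each one satisfies \eqref{eq:onekernel}. The same bound therefore holds for $|\bar z_i(t)-z_i-\bar w_i(t)|$.

Only finitely many $n$ have $M_n<j_*$. For these, \eqref{eq:serve} gives $\int|\mu|\le1+t_n^{-1/2}\le2$ for every kernel, so \eqref{eq:onekernel} holds with last term $2A(\e)$. Thus \eqref{eq:filter} holds with a constant depending on $\omega$. The rest of the proof of Theorem \ref{thm:known}(i) applies unchanged.

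(ii) Suppose such a solver exists. Theorem \ref{thm:known}(ii) excludes $g\le1$. For $g>1$, take $a_2=a_g$. Take $a_1$ slightly below $\kappa_g/a_g$ if $\kappa_g>0$, and $a_1=0$ otherwise. By \eqref{eq:ag}, both $J(a_2)$ and $a_2J(a_1)$ are less than $2\rho$. Let $\omega_2=\bar\omega$, and fix $\omega_1$ small. Lemma \ref{lem:stairs}(i) then gives a staircase satisfying \eqref{eq:adverse} with $r_j=\rho\omega_j$.

Use the test signals \eqref{eq:test}. Let $E$ be the noise term that \eqref{eq:P}, on $\D(\omega_1)$, assigns to node $1$ and the noise $Hy_0w_\Theta$. Then $\|E\|_2^2\le g\vartheta\Theta$. On each block $[t/Q,t]$, causality gives
\begin{align*}
X[w_\Theta-\e_1]=X[1+\e_2+w'].
\end{align*}
By \eqref{eq:P} on $\D(\omega_1)$, the left side is bounded in modulus by $E+Ce^{-c\Theta}$. By \eqref{eq:scalar} on $\D(\omega_2)$, the right side is within $C$ of the constant $1$ in $L_2[t/Q,t]$. Here $C$ depends on the solver but not on $\Theta$. Hence $\|(1-E)_+\|_{[t/Q,t]}\le C$.

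The function $E$ does not depend on $\e_1$, so it is the same on all blocks. Summing over them yields
\begin{align*}
\sqrt{(1-Q^{-n_0})\Theta}\le\|E\|_2+C\le\sqrt{g\vartheta\Theta}+C.
\end{align*}
For large $\Theta$ this contradicts \eqref{eq:n0}.
\end{IEEEproof}

Two obstructions remain under the weaker requirement \eqref{eq:W}, however large the gains are.

\begin{thm}\label{thm:ceiling}
Let $\rho,\bar\omega>0$. Suppose that, for every $\omega\in(0,\bar\omega]$, one solver satisfies \eqref{eq:W} on $\D(\omega)$ with $r=\rho\omega$ and with finite constants $\gamma,\delta$ that may depend on $\omega$. Then $\rho\le R_2(2)$, and the solver is not linear.
\end{thm}

\begin{IEEEproof}
Consider any staircase with $b_1=0$, $\omega_p=\bar\omega$, and $h_j<2\rho\omega_j$ for all $j$. Fix $Q>1$ with $h_j/2<\rho\omega_j/Q$ for all $j$. Apply Lemma \ref{lem:hide} with $T=t/2$ and with $\psi=-1$ on $[-1,1]$. After a time shift,
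\begin{align}\label{eq:zero}
1+w'+\sum_j\e_j=0\quad\text{on }[0,t],
\end{align}
where $\|w'\|_2\to0$ and $e^{-\rho\omega_jt/Q}A(\e_j)\to0$ as $t\to\infty$. All distances below are in $L_2[t/Q,t]$ and are bounded by means of \eqref{eq:scalar}.

Suppose $\rho>R_2(2)$, and let $a_*$ solve $J(a_*)=a_*$. Then $a_*=2R_2(2)<2\rho$. Lemma \ref{lem:stairs}(i) with $(a_1,a_2)=(0,a_*)$ supplies a staircase as above. By \eqref{eq:zero}, $X[-\e_1]=X[1+\e_2+w']$ on $[0,t]$. The left side is at distance $o(1)$ from $0$, and the right side is at distance $o(1)$ from $1$. This is impossible.

Suppose instead that the solver is linear. Choose $a\in(0,1)$ with $J(a)<2\rho$, and then $p\ge2$ with $a^{p-1}<2\rho$. Lemma \ref{lem:stairs}(i) with $(a_1,\dots,a_p)=(0,a,\dots,a)$ again supplies a staircase as above. Since $X$ is affine and causal, \eqref{eq:zero} gives
\begin{align*}
X[1+w']+\sum_{j=1}^pX[\e_j]=(p+1)X[0]\quad\text{on }[0,t].
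\end{align*}
The first term is at distance $o(1)$ from $1$, and every other term has norm $o(1)$. This is again impossible.
\end{IEEEproof}

\begin{rem}
The lower bounds concern estimates with the dependence on $A(\e)$ shown in \eqref{eq:P} and \eqref{eq:W}. They do not restrict the asymptotic exponent along one fixed disturbance when the prefactor may depend arbitrarily on that disturbance.
\end{rem}

\section{Numerical example}\label{sec:simu}

The four-node example in \cite{tang} has
\begin{align*}
H=\begin{bmatrix}0.0479&0.7514&0.5931&0.1329\\0.0176&0.0724&0.2320&0.5721\end{bmatrix}^\top,
\end{align*}
so $\lambda_h\approx0.277$. Its lowest disturbance frequency is $0.5$. The table lists rounded values of \eqref{eq:R}; no simulation is involved.
\begin{center}
\begin{tabular}{c|ccccc}
$g$&$\le1$&$1.1$&$1.25$&$1.5$&$\ge2$\\
$\gamma$&$\le3.61$&$3.97$&$4.51$&$5.41$&$\ge7.22$\\\hline
$R_1(g)$&$0$&$0.136$&$0.279$&$0.416$&$0.500$\\
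$R_2(g)$&$0$&$0.070$&$0.148$&$0.231$&$0.290$
\end{tabular}
\end{center}
At $g=1.5$, the supremal rate on $\D(0.5)$ is about $0.208$. If the rate must be proportional to an unknown floor, the corresponding value at $\omega=0.5$ is about $0.115$. Raising $g$ to $2$ improves these values to $0.25$ and about $0.145$. A still larger gain brings no improvement.

\section{Conclusion}\label{sec:con}

For error bounds of the form \eqref{eq:P}, we have found the supremal convergence rate at every noise gain, with a known and with an unknown frequency floor. In both cases distributed solvers approach the limits that hold for centralized ones. Two questions remain. One is whether the suprema are attained. The other is the unknown-floor curve under the weaker requirement \eqref{eq:W} for $1<g<2$, which our theorems place between $R_2(g)$ and $\min\{R_1(g),R_2(2)\}$.

\appendix

\subsection{Proof of Lemma \ref{lem:net}}

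Let $\check H={\rm blkdiag}(H_1,\dots,H_N)$, $P=\check H^\top\check H$, and ${\bf L}=L\otimes I_m$. Let $\Pi$ be the orthogonal projection onto the complement of the consensus space $\{{\bf 1}\otimes y\}$. Assumption \ref{ass:graph} gives ${\bf L}=\Pi{\bf L}\Pi$ and $x^\top{\bf L}x\ge c|\Pi x|^2$. Moreover $x^\top(P+{\bf L})x\ge c|x|^2$, since the two nonnegative terms vanish together only when $x={\bf 1}\otimes y$ and $Hy=0$.

Put $x^*={\bf 1}\otimes y^*$. By the normal equations, $\check H^\top(z-\check Hx^*)$ lies in the range of $\Pi$. It therefore equals ${\bf L}v^*$ for a unique $v^*$ in that range, and $v^*$ is linear in $z$. Set $\bar x=x-x^*$ and $\bar v=\Pi(v-v^*+\bar x)$. For $K=1$ and $\check z\equiv z$,
\begin{align*}
\dot{\bar x}=-P\bar x-\beta{\bf L}\bar x-{\bf L}\bar v,\qquad\dot{\bar v}=-\Pi P\bar x-{\bf L}\bar v.
\end{align*}
For $\beta\ge1$, the function $V=(|\bar x|^2+\sigma|\bar v|^2)/2$ satisfies
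\begin{align*}
\dot V\le-c|\bar x|^2-c(\beta-1)|\Pi\bar x|^2-c\sigma|\bar v|^2+C|\Pi\bar x||\bar v|+C\sigma|\bar x||\bar v|.
\end{align*}
Taking $\sigma>0$ small and then $\beta$ large makes the right side negative definite.

The transfer matrix $T_i(s)$ from $\check z-z$ to $\bar x_i$ is thus stable and strictly proper. A constant input $\check z\equiv z'$ drives $x_i$ to $H^\dagger z'$, so $T_i(0)=H^\dagger$. Hence $|T_i(\ii\nu)|\le\lambda_h^{-1/2}+C|\nu|$ for real $\nu$. The full system \eqref{alg:net} has transfer matrix $T_i(s/K)\alpha/(s+\alpha)$, whose norm on the imaginary axis is at most $\lambda_h^{-1/2}+C\alpha/K$. Fix $\alpha>r_0$. For large $K$, this bound is at most $\sqrt{\gamma_0}$ and all error modes decay faster than $e^{-r_0t}$. The initial error is $O(1+|z|)$, which proves the lemma.

\subsection{The potential of a staircase}

Write $\zeta=\xi+\ii\eta$. For $\eta>0$ define
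\begin{align*}
f(\zeta)=\prod_{j=1}^p\sqrt{\frac{\zeta^2-b_j^2}{\zeta^2-\omega_j^2}},\qquad U(\zeta)={\rm Im}\int_0^\zeta f,
\end{align*}
using principal square roots. No ratio lies in $(-\infty,0]$ when $\eta>0$, so $f$ is analytic there. Its boundary singularities are integrable. Extend $U$ continuously to $\R$, and then to $\C$ by $U(\bar\zeta)=U(\zeta)$.

Put $b_{p+1}=\infty$. Let $\Sigma\subset\R$ be the union of the sets $\{\omega_j\le|\xi|\le b_{j+1}\}$, together with $[-b_1,b_1]$ if $b_1>0$. We need four properties.
\begin{itemize}
\item[(a)] On $\R$, the function $U$ is even and nonincreasing in $|\xi|$. It equals $0$ on $[-b_1,b_1]$ and $-h_j$ for $\omega_j\le|\xi|\le b_{j+1}$.
\item[(b)] $U$ is subharmonic on $\C$ and harmonic on $\C\setminus\Sigma$.
\item[(c)] $U-|\eta|$ is bounded, and $|U(\zeta)-U(\zeta')|\le C|\zeta-\zeta'|^{1/2}$ when $|\zeta-\zeta'|\le1$.
\item[(d)] If $b_1>0$, then $U(\zeta)=(\kappa+O(|\zeta|))|\eta|$ near $0$.
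\end{itemize}

On the positive axis, the boundary value of $f$ is $-\ii\Phi$ on the gaps $(b_j,\omega_j)$ and $\Phi$ outside their closures. Together with $f(-\bar\zeta)=\overline{f(\zeta)}$, this gives (a).

In the upper half-plane $\partial_\eta U={\rm Re}\,f$. This derivative vanishes on the gaps and is positive in the interior of $\Sigma$. The even extension is therefore harmonic across the gaps and subharmonic across the interior of $\Sigma$. The finitely many endpoints are removable because $U$ is continuous. In particular, $U$ is harmonic at $0$ when $b_1=0$. This gives (b).

Property (c) follows by integrating the estimates $f=1+O(|\zeta|^{-2})$ at infinity and $|f|\le C(1+\sum_{j,\pm}|\zeta\pm\omega_j|^{-1/2})$. Property (d) follows from (a) and $f(0)=\kappa$.

\subsection{Proof of Lemma \ref{lem:kernel}}

We use H\"ormander's theorem \cite[Theorem 4.4.2]{hormander} in one variable. If $\varphi$ is subharmonic on $\C$ and $\int_\C|u|^2e^{-\varphi}<\infty$, then the equation $\bar\partial F_1=u$ has a solution with
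\begin{align*}
\int_\C|F_1|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\le\int_\C|u|^2e^{-\varphi}.
\end{align*}

Choose $0<\kappa'<\kappa''<\kappa$ with $\phi$ supported in $[-\kappa',\kappa']$. By (d), there is $d\in(0,b_1)$ such that $U\ge\kappa''|\eta|$ for $|\zeta|\le d$. Let $\chi$ be a smooth cutoff supported in this disk and equal to $1$ for $|\zeta|\le d/2$. Put $S=T-4$ and $F_0(\zeta)=\chi(\zeta)\widehat\phi(T\zeta)$. Integration by parts gives
\begin{align*}
|\widehat\phi(T\zeta)|\le C(1+T|\zeta|)^{-5}e^{\kappa'T|\eta|}.
\end{align*}
For large $T$ we have $\kappa'T\le\kappa''S$. Hence $|F_0|\le Ce^{SU}$ and $|\bar\partial F_0|\le CT^{-5}e^{SU}$.

Apply H\"ormander's theorem with $\varphi=2SU$ and $u=\bar\partial F_0$. Then $F_0-F_1$ is entire, so $F_1$ is smooth, and the weighted integral of $|F_1|^2$ is at most $CT^{-10}$. On the disk $\Delta$ with center $\zeta$ and radius $T^{-2}$, the function $SU$ varies by $O(1)$, by (c). The Cauchy--Pompeiu formula, averaged over concentric circles in $\Delta$, yields
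\begin{align}\label{eq:F1}
|F_1(\zeta)|\le CT^2\|F_1\|_{L_2(\Delta)}+CT^{-2}\sup_\Delta|\bar\partial F_0|\le CT^{-3}(1+|\zeta|^2)e^{SU(\zeta)}.
\end{align}

Define the entire function $F=(F_0-F_1)(\sin\zeta/\zeta)^4$. By (c), it satisfies $|F(\zeta)|\le C_T(1+|\zeta|)^{-2}e^{T|\eta|}$ for a constant $C_T$ depending on $T$. The Paley--Wiener theorem gives $F=\widehat{\mu_0}$, with $\mu_0$ continuous and supported in $[-T,T]$.

By (a) and \eqref{eq:F1}, we have $F(0)=1+O(T^{-3})$ and $|F(\xi)|\le CT^{-3}e^{-h_jT}$ for $|\xi|\ge\omega_j$. On the real axis, $U\le0$ and $|1-\chi(\xi)(\sin\xi/\xi)^4|\le C\xi^2$. Therefore
\begin{align*}
\|F-\widehat\phi(T\cdot)\|_2\le C\|\xi^2\widehat\phi(T\xi)\|_2+CT^{-3}\le CT^{-5/2}.
\end{align*}
By Plancherel's theorem, $\mu={\rm Re}\,\mu_0/{\rm Re}\,F(0)$ has all the stated properties for large $T$.

\subsection{Proof of Lemma \ref{lem:hide}}

We argue by duality. Let $\mu$ be a real signed measure on $[-T,T]$ with total variation $\|\mu\|$, and put
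\begin{align*}
B=\max_j\ e^{h_jT}\sup_{|\xi|\ge\omega_j}|\widehat\mu(\xi)|.
\end{align*}
Let $M=\max\{B,\|\mu\|\}$ if $b_1>0$, and $M=B$ if $b_1=0$.

By (a)--(c), the function $\log|\widehat\mu|-TU$ is subharmonic and bounded above on $\C\setminus\Sigma$, with upper limit at most $\log M$ at each point of $\Sigma$. We use the extended maximum principle \cite[Theorem 3.6.9]{ransford}: on a domain with nonpolar boundary, a subharmonic function that is bounded above obeys any bound satisfied by its boundary upper limits outside a polar set. Here the boundary contains an interval and the only exceptional point is $\infty$. Thus
\begin{align}\label{eq:maj}
|\widehat\mu(\zeta)|\le Me^{TU(\zeta)},\qquad\zeta\in\C.
\end{align}

Fourier inversion gives
\begin{align*}
\int\psi(s/T)\,{\rm d}\mu(s)=\frac T{2\pi}\int_\R\widehat\psi(-T\xi)\widehat\mu(\xi)\,{\rm d}\xi.
\end{align*}
If $b_1=0$, then \eqref{eq:maj} and (a) bound the modulus of this expression by $CB$.

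If $b_1>0$, choose $\kappa'>\kappa$ with $\psi$ supported in $[\kappa',\infty)$. By (d), there is $d>0$ with $U\le\kappa'|\eta|$ for $|\zeta|\le d$. The integrand is entire, so we may replace the segment $[-d,d]$ by the upper semicircle. On the new contour,
\begin{align*}
|\widehat\psi(-T\zeta)|\le C(T|\zeta|)^{-2}e^{-\kappa'T\eta},\qquad|\widehat\mu(\zeta)|\le Me^{\kappa'T\eta}.
\end{align*}
The expression is then at most $CM/T$ in modulus. In both cases there is $C_0$, independent of $T\ge1$ and $\mu$, with
\begin{align}\label{eq:dual}
\Big|\int\psi(s/T)\,{\rm d}\mu(s)\Big|\le C_0\big(B+\|\mu\|/T\big).
\end{align}

Let $\mathcal K\subset C[-T,T]$ consist of all sums $\sum_j\e_j+u$ with $\e_j\in\D(\omega_j)$, $A(\e_j)\le C_0e^{h_jT}$, and $\max|u|\le C_0/T$. This set is convex. Optimizing over $u$ and over the frequency and phase of one sinusoid shows that its support function at $\mu$ is at least the right side of \eqref{eq:dual}. By the Hahn--Banach theorem, $\psi(\cdot/T)$ lies in the closure of $\mathcal K$. This proves the first assertion with $C=2C_0$.

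For the last assertion, let $p=1$ and $h>h_1$. Choose $\lambda>1$ so close to $1$ that $\lambda h_1\le h$ and $\psi(\lambda\,\cdot)$ still satisfies the support condition. Apply the first assertion to $\psi(\lambda\,\cdot)$ and $\lambda T$. We obtain $\e\in\D(\omega_1)$ with $A(\e)\le Ce^{hT}$ that approximates $\psi(\cdot/T)$ within $C/T$ on $[-\lambda T,\lambda T]$.

First we remove the high frequencies. Put $n=\lceil(h+1)T\rceil$ and $a=(\lambda-1)T/n$, so that $a$ is bounded above and away from zero. Convolve $\e$ with the density of a sum of $n$ independent uniform variables on $[-a,a]$. This density is even, is supported in $[-(\lambda-1)T,(\lambda-1)T]$, and has variance $O(T)$. Since the second derivative of $\psi(\cdot/T)$ is $O(T^{-2})$, the approximation error on $[-T,T]$ remains $O(1/T)$. The coefficient at frequency $\nu$ is multiplied by $(\sin(a\nu)/(a\nu))^n$. Deleting all frequencies above $\Lambda=e/a$ therefore costs at most $Ce^{hT-n}\le Ce^{-T}$.

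Next we reduce the number of terms. Let $D=n+\lceil e^2\Lambda T\rceil=O(T)$. The remaining signal is a nonnegative combination of unit sinusoids, with total weight $A_0\le Ce^{hT}$. By Carath\'eodory's theorem, a nonnegative combination of at most $D+1$ of them has the same total weight and the same first $D$ Taylor coefficients at $0$. On $[-T,T]$ the two signals differ by at most
\begin{align*}
2A_0(\Lambda T)^D/D!\le2A_0(e\Lambda T/D)^D\le2A_0e^{-D}\le Ce^{-T}.
\end{align*}
The new combination is the required $\e_1$.

\subsection{Proof of Lemma \ref{lem:stairs}}

(i) On $[b_j,\omega_j]$, the factors of $\Phi$ with $l<j$ tend uniformly to $1$, and those with $l>j$ tend uniformly to $a_l$. The $j$th factor has integral $\omega_jJ(a_j)$ over this interval. The earlier steps contribute $o(\omega_j)$ to $h_j$, which proves the claim.

(ii) Take $b_1=a_1\omega_1$ and $b_2^2=\omega_1^2+a_2^2(\omega_2^2-\omega_1^2)$. On $[0,\omega_1]$, the second factor of $\Phi$ decreases to the value $a_2$. Hence $\kappa\ge a_1a_2$ and $h_1\ge a_2J(a_1)\omega_1$.

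On $[b_2,\omega_2]$, the first factor is at least $1$. The substitution $\xi(\sigma)=\sqrt{\omega_1^2+\sigma^2(\omega_2^2-\omega_1^2)}$ gives
\begin{align*}
h_2-h_1\ge\int_0^1\sqrt{\frac{(\sigma^2-a_2^2)_+}{1-\sigma^2}}\ \xi'(\sigma)\,{\rm d}\sigma\ge J(a_2)(\omega_2-\omega_1).
\end{align*}
The last step is Chebyshev's integral inequality, since both factors in the integrand are nondecreasing. Adding the bound on $h_1$ proves the claim.

\begin{thebibliography}{99}
\bibitem{mou} S. Mou, J. Liu, and A. S. Morse, ``A distributed algorithm for solving a linear algebraic equation,'' {\em IEEE Trans. Autom. Control}, vol. 60, no. 11, 2015.
\bibitem{liu} Y. Liu, C. Lageman, B. D. O. Anderson, and G. Shi, ``An Arrow--Hurwicz--Uzawa type flow as least squares solver for network linear equations,'' {\em Automatica}, vol. 100, 2019.
\bibitem{tang} Y. Tang, Y. Zhang, R. Li, and X. Wang, ``On measurement disturbances in distributed least squares solvers for linear equations,'' arXiv:2305.05512, 2023, and its revised version.
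\bibitem{xia} X. Xia, ``Global frequency estimation using adaptive identifiers,'' {\em IEEE Trans. Autom. Control}, vol. 47, no. 7, 2002.
\bibitem{liweiss} B. Li and G. Weiss, ``Adaptive output regulation of linear systems with unknown harmonic exosystems and additive noise,'' arXiv:2611.12768, 2026.
\bibitem{lorenz} N. Lorenz-Meyer, J. G. Rueda-Escobedo, J. A. Moreno, and J. Schiffer, ``A robust consensus + innovations-based distributed parameter estimator,'' arXiv:2401.14158, 2024.
\bibitem{das} S. Das, Y. Saiki, E. Sander, and J. A. Yorke, ``Quantitative quasiperiodicity,'' {\em Nonlinearity}, vol. 30, 2017.
\bibitem{tong} Z. Tong, ``Exponential convergence can happen in weighted Birkhoff averages via quasi-periodicity with arbitrary nonresonance and low regularity,'' arXiv:2607.21950, 2026.
\bibitem{dolph} C. L. Dolph, ``A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level,'' {\em Proc. IRE}, vol. 34, no. 6, 1946.
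\bibitem{slepian} D. Slepian, ``Some asymptotic expansions for prolate spheroidal wave functions,'' {\em J. Math. and Phys.}, vol. 44, 1965.
\bibitem{shen} J. Shen and G. Strang, ``The asymptotics of optimal (equiripple) filters,'' {\em IEEE Trans. Signal Process.}, vol. 47, no. 4, 1999.
\bibitem{comb} A. Eremenko and P. Yuditskii, ``Comb functions,'' {\em Contemp. Math.}, vol. 578, 2012.
\bibitem{chremmos} I. Chremmos, Y. Chen, and G. Fikioris, ``Suboscillations with arbitrary shape,'' arXiv:1705.02977, 2017.
\bibitem{levant} A. Levant, ``Robust exact differentiation via sliding mode technique,'' {\em Automatica}, vol. 34, no. 3, 1998.
\bibitem{cai} T. T. Cai and M. G. Low, ``Minimax estimation of linear functionals over nonconvex parameter spaces,'' {\em Ann. Statist.}, vol. 32, no. 2, 2004.
\bibitem{juditsky} A. Juditsky and A. Nemirovski, ``Near-optimal recovery of linear and $N$-convex functions on unions of convex sets,'' arXiv:1804.00355, 2018.
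\bibitem{hormander} L. H\"ormander, {\em An Introduction to Complex Analysis in Several Variables}, 3rd ed. North-Holland, 1990.
\bibitem{ransford} T. Ransford, {\em Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\end{thebibliography}

\end{document}
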